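# Inductive Inference with Procrastination: Speed-up and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ambainis, Freivalds and Smith showed that mindchange counters based on constructive pseudo-ordinals identify classes which have no ordinal bound. We show that such a class may have no best counter at all. Let $F$ be any effective operation on r.e. linear orders that preserves well-orderings. We construct an r.e. class for which every sufficient counter can be replaced by another one that is no stronger even after $F$ is applied to it. The class is identifiable with a pseudo-ordinal that has no $0'$-recursive descending chain. This is optimal: if an r.e. class is identifiable with a counter that has no $0''$-recursive descending chain, then it cannot be sped up indefinitely, even by one mindchange at a time. For an r.e. order without recursive descending chains, we also prove that the sets of initial counter values sufficient for r.e. classes are exactly the $\Sigma_3$ final segments.

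## 1 Introduction

A learning machine in Gold's model [Gol67] may revise its conjecture finitely many times. Freivalds and Smith [FS93] measured these revisions by a counter that counts down from a constructive ordinal. Ambainis, Freivalds and Smith [AFS99] replaced the ordinal by a *constructive pseudo-ordinal*, which has infinite descending chains but no recursive ones. By their Theorem 2, every such counter identifies a class with no ordinal bound. Sharma, Stephan and Ventsov [SSV04] independently studied counters in linear and partial orders.

If a class has an ordinal bound, then it has a least one. This is what allows us to speak of its mindchange complexity. No algorithm can descend forever in a pseudo-ordinal, so one might expect least bounds to exist there too, at least for effectively given classes. We determine exactly when they do, and how badly they can fail to exist.

Our main example is an r.e. class with *speed-up*. Whatever counter suffices for it, there is another sufficient counter whose square is no stronger than the first. Squaring can be replaced by $L\mapsto\omega^L$, or by any other effective operation that preserves well-orderings and is fixed in advance. We also prove a matching impossibility result, and extend both results through the arithmetical hierarchy.

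| Class | Speed-up is possible with a counter having no descending chain that is | Speed-up is impossible with a counter having no descending chain that is |
|---|---|---|
| r.e. | $0'$-recursive | $0''$-recursive |
| $\Sigma_n$, $n\ge2$ | $0^{(n-1)}$-recursive | $0^{(n)}$-recursive |
| arbitrary | hyperarithmetical | of any complexity |

The same method describes, up to a constant factor, all possible sets of sufficient bounds in r.e. orders. It also gives a single class which witnesses Theorem 2 of [AFS99] for all pseudo-ordinals at once.

Speed-up of mindchanges was studied earlier for a different measure, the worst-case number of mindchanges on the first $m$ members of a numbering [BKP74, FBP91, JK13]. Those results do not concern counters. The dependence of ordinal counters on notations was studied in [Amb95]. The models for our statements come from computational complexity: the speed-up theorems of Blum [Blu67] and of Meyer and Fischer [MF72], and the characterization of realizable space complexities [Lev96, SM95]. We force mindchanges as in Theorems 3 and 7 of [AFS99], and we use finite nonuniform information as Blum does. Defining an object by recursion along an ill-founded structure is a method familiar from the theory of pseudo-well-orderings [Har68].

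## 2 Preliminaries

### 2.1 Machines and classes

We write $f[m]$ for $(f(0),\dots,f(m-1))$. An *inductive inference machine* (IIM) is a total recursive map $M$ from finite sequences to $\mathbb N\cup\{?\}$. Once it has output a number, called a *conjecture*, it does not output $?$ on longer inputs. A *mindchange* is the replacement of a conjecture by a different one. $M$ *identifies* $f$ if $M(f[m])$ converges to a program for $f$. It identifies a class if it identifies every member. $FS$ denotes the class of functions of finite support.

A *$\Sigma_n$ class* is a class $\{f_j:j\in J\}$, where $f_0,f_1,\dots$ is a uniformly recursive sequence of total functions and $J$ is a $\Sigma_n$ set. The $\Sigma_1$ classes are the *r.e. classes*. Every $\Sigma_n$ class is identifiable by enumeration [Gol67]. Throughout, $n\ge1$ and
$$n^*=\max(n,2).$$

### 2.2 Counters and systems of notations

A *counter* is a set $S\subseteq\mathbb N$ of notations, together with a map onto a linearly ordered set. We compare notations by comparing the elements they denote. This comparison need not be effective. A *descending chain* is an infinite strictly decreasing sequence of notations.

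For $a\in S$, an IIM *obeys* $(S,a)$ if some total recursive map from finite sequences to $S$ has initial value $a$, decreases at each mindchange, and is otherwise unchanged. Allowing further decreases makes no difference, since they can be postponed until the next mindchange. $EX_{S,a}$ is the collection of classes identified by machines obeying $(S,a)$. Clearly $a\le b$ implies $EX_{S,a}\subseteq EX_{S,b}$. We put
$$EX_S=\bigcup_{a\in S}EX_{S,a}.$$
When there is a greatest element, this is the type $EX_S$ of [AFS99].

A counter is a *system of notations* if, given a notation, one can effectively do the following:

1. decide whether it denotes the least element, a successor or a limit;
2. for a successor, find a notation for its predecessor;
3. for a limit, find a recursive sequence of notations converging to it from below.

Our lower bounds hold for all counters. The counters that achieve the speed-up will be systems of notations.

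Let $Q_0,Q_1,\dots$ be the standard numbering of the r.e. sets of rationals. We call them *r.e. orders* and regard them as counters in which each rational denotes itself. A linear order with r.e. domain and computable comparison is uniformly recursively isomorphic to an r.e. order. An *r.e. pseudo-ordinal* is an r.e. order with a greatest element which is a system of notations and has a descending chain, but no recursive one.

For an r.e. order $L$, let $\widehat L$ be $(\{-\infty\}\cup L)\times\mathbb N$ in lexicographic order, followed by a greatest element. This is a system of notations. Its limits are the pairs $(x,0)$ with $x\in L$ and the greatest element. The pair $(x,0)$ is the limit of $(x_s,s)$, where $x_s$ is the largest element of $\{-\infty\}\cup L$ below $x$ enumerated by stage $s$. The greatest element is treated in the same way. If $L$ is well-ordered, so is $\widehat L$. We identify $\widehat L$ with a uniformly chosen r.e. order whose greatest element is a fixed rational $\top$.

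**Definition 1** *An* operator *is a total recursive function $F$ such that $Q_{F(i)}$ is well-ordered whenever $Q_i$ is. A class $U$ has* $F$-speed-up *if, for every counter $S$ with $U\in EX_S$, there is an $i$ such that*
$$U\in EX_{Q_i}\qquad\text{and}\qquad EX_{Q_{F(i)}}\subseteq EX_S .$$

Examples of operators are $L\mapsto L\cdot L$, $L\mapsto\omega^L$, and the *successor operator* $L\mapsto L+1$, which adds a new greatest element.

### 2.3 Trees

A *tree* is a nonempty set of finite sequences closed under initial segments. We enumerate r.e. trees so that parents precede their children. We write $T\preceq(S,a)$ if there is a partial recursive function $h$, defined on all of $T$ and with values in $S$, such that $h(\text{root})\le a$ and $h(t')<h(t)$ whenever $t'$ is a child of $t$.

A tree $T$ *maps into* $T'$ if some partial recursive function defined on $T$ sends the root to the root and sends the children of each node to children of its image. In that case $T'\preceq(S,a)$ implies $T\preceq(S,a)$.

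For an r.e. order $L$ and a rational $b$, let $T(L,b)$ be the tree of sequences $(x_1,\dots,x_k)$ from $L$ with $b>x_1>\dots>x_k$. If $b\in L$, then $T(L,b)\preceq(L,b)$.

Given trees $T_0,T_1,\dots$ and a finite set $D$, the *product* $T_D$ consists of the finite sequences of $D$-indexed tuples whose $c$-th coordinates form a node of $T_c$, for every $c\in D$. Thus $T_\emptyset$ is a single infinite branch. If $D_0\subseteq D$, then $T_D$ maps into $T_{D_0}$ by projection.

## 3 Main results

We first construct classes with prescribed sets of sufficient counters. Then we prove the speed-up theorem and show that it is optimal. Finally, we describe the possible sets of sufficient bounds in general.

**Theorem 1** *Let $T_0,T_1,\dots$ be uniformly r.e. trees and let $I\subseteq\mathbb N$. There is a class $U\subseteq FS$ such that, for every counter $S$ and every $a\in S$,*
$$U\in EX_{S,a}\iff T_D\preceq(S,a)\text{ for some finite }D\subseteq I.$$
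*If $I$ is $\Sigma_{n^*+1}$, then $U$ can be chosen to be a $\Sigma_n$ class. In particular, if $I$ is $\Sigma_3$, then $U$ can be chosen r.e.*

**Proof.** If $I$ is $\Sigma_{n^*+1}$, we may assume that it is $\Pi_{n^*}$. To see this, write $I$ as the projection of a $\Pi_{n^*}$ set of pairs $\langle c,y\rangle$ and assign the tree $T_c$ to $\langle c,y\rangle$. Repeating a factor of a product does not affect the statement, because the two products map into each other.

Let $\psi_0,\psi_1,\dots$ list the partial recursive maps from finite sequences to $\mathbb N\cup\{?\}$. For nodes $t$ and $b\in\{0,1\}$, fix distinct effective codes $[t,b]\ge2$. A *label* is a number $u=\langle e,D,w\rangle$ with $D\subseteq\{0,\dots,e\}$.

For every label we define a procedure called *block $u$*. It runs in stages and handles the nodes $t$ of $T_D$ one at a time, as follows.

1. If $t$ is the root, let $\rho_t=(u)$. Otherwise let $\rho_t=\tau_{t^-}$, where $t^-$ is the parent of $t$. Declare $t$ *open*.
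2. Search for $b$ and $k$ such that $\psi_e(\rho_t\,[t,b]\,0^k)$ is a conjecture. If $t$ is not the root, require this conjecture to differ from $\psi_e(\rho_t)$.
3. When they are found, put $\tau_t=\rho_t\,[t,b]\,0^k$, *close* $t$, and wait for the next node.

A block may also be *stopped*. It then closes its open node, if there is one, and does nothing more.

Every node that is opened contributes two functions, for $b=0,1$:
$$f_{u,t,b}=\begin{cases}\rho_t\,[t,b]\,0^s\,1\,0^\infty&\text{if $t$ is closed at stage $s$,}\\ \rho_t\,[t,b]\,0^\infty&\text{if $t$ is never closed.}\end{cases}$$
A program for $f_{u,t,b}$ is available as soon as $t$ is opened. We call functions of the first kind *marked*. After position 0, the value 1 occurs only as the mark, and the values $\ge2$ are codes of $t$ and its ancestors. A block has at most one node that is opened and never closed.

We now choose the blocks that form $U$.

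*Case 1: $I$ is $\Pi_2$.* The condition
$$I\cap\{0,\dots,e\}\subseteq D\tag{1}$$
is $\Sigma_2$. Hence there are uniformly r.e. sets $E_{e,D}$ which are finite exactly when (1) holds. Enumerate each of them with at most one new element per stage. Start block $\langle e,D,w\rangle$ when $E_{e,D}$ has $w$ elements, and stop it if another element appears. Let $U$ consist of all functions contributed by all blocks. This class is r.e.

*Case 2: any other $I$.* Run all blocks $\langle e,D,0\rangle$ without stopping them. Let $U$ consist of the functions contributed by the blocks that satisfy (1). If $I$ is $\Pi_n$, then (1) is $\Sigma_n$, so $U$ is a $\Sigma_n$ class.

Call a block *permanent* if it is started, is never stopped, and contributes its functions to $U$. In both cases we have:

- **(a)** For each $e$, there is a permanent block $\langle e,D,w\rangle$ with $D=I\cap\{0,\dots,e\}$.
- **(b)** Every permanent block satisfies (1), and there are finitely many permanent blocks for each $e$.
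- **(c)** Every function of $U$ outside the permanent blocks is marked.

**Lemma 1** *If $U\in EX_{S,a}$, then $T_D\preceq(S,a)$ for some finite $D\subseteq I$.*

**Proof.** Let $M=\psi_e$ identify $U$ and obey $(S,a)$. Consider the block given by (a). Suppose that its search at some node $t$ never ends. Then both functions $\rho_t\,[t,b]\,0^\infty$ belong to $U$. The machine $M$ converges on them to different programs, so at least one of these programs satisfies the search. This is a contradiction.

Hence $\tau_t$ is defined for all $t\in T_D$. Let $h(t)$ be the value of the counter of $M$ on $\tau_t$. There is a mindchange between $\tau_{t^-}$ and $\tau_t$, so $h$ witnesses $T_D\preceq(S,a)$. $\square$

**Lemma 2** *If $D_0\subseteq I$ is finite and $T_{D_0}\preceq(S,a)$, then $U\in EX_{S,a}$.*

**Proof.** Let $h$ witness $T_{D_0}\preceq(S,a)$. Our machine reads $u=f(0)$ and distinguishes three cases.

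1. *$u=\langle e,D,w\rangle$ is a label with $D_0\subseteq D$.* On input $\sigma$, consider the pairs $(t,b)$ such that block $u$ opens $t$ within $|\sigma|$ stages and $\rho_t\,[t,b]$ is an initial segment of $\sigma$. Conjecture the program for $f_{u,t,b}$ given by the longest such segment, or output $?$ if there is none.

   At a mindchange, the selected node moves to a proper descendant $t$. Set the counter to $h(\pi(t))$, where $\pi:T_D\to T_{D_0}$ is the projection. This decreases the counter. On $f_{u,t,b}$, the selected pair is eventually $(t,b)$.

2. *Block $u$ is permanent and $D_0\not\subseteq D$.* By (b), $e<\max D_0$, so there are finitely many such $u$. If the block has a node $t$ that remains open forever, we build its two sequences $\rho_t\,[t,b]$ into the machine. No descendant of $t$ is ever opened, so the only members of $U$ extending these sequences are their extensions by zeros.

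   The machine waits until it sees one of these sequences or a mark. Then it conjectures the data read so far, followed by zeros.

3. *Any other $u$.* The machine waits for a mark and conjectures the data read so far, followed by zeros. By (c), this is correct on $U$.

There are no mindchanges in the last two cases. Thus the machine identifies $U$ and obeys $(S,a)$ on all inputs. $\square$

The two lemmas prove the theorem. $\square$

**Corollary 1** *Let $L$ be an r.e. order, $b\in L$, and $S$ a counter. Then $EX_{L,b}\subseteq EX_{S,a}$ if and only if $T(L,b)\preceq(S,a)$. Also, $EX_{L,b}\subseteq EX_S$ if and only if this holds for some $a$.*

**Proof.** The successive counter values of a machine obeying $(L,b)$ trace a path in $T(L,b)$. Applying a witness of $T(L,b)\preceq(S,a)$ to this path makes the machine obey $(S,a)$.

For the converses, apply Theorem 1 with $I=\{0\}$ and $T_0=T(L,b)$. The resulting class is in $EX_{L,b}$. If it is in $EX_{S,a}$, then $T_0\preceq(S,a)$, since $T_0$ maps into both $T_{\{0\}}$ and $T_\emptyset$. $\square$

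We can now prove the speed-up theorem. Its first clause is needed because a counter with a recursive descending chain imposes no restriction on learning.

**Theorem 2** *For every operator $F$, there is an r.e. class $U\subseteq FS$ such that:*

1. *$U\in EX_A$ for an r.e. pseudo-ordinal $A$ with no $0'$-recursive descending chain;*
2. *$U$ has $F$-speed-up, and the order $Q_i$ in Definition 1 can always be chosen to be such a pseudo-ordinal;*
3. *$U\notin EX_S$ for every well-ordered counter $S$.*

*For each $n\ge2$, the same holds with a $\Sigma_n$ class and with $0^{(n-1)}$ in place of $0'$. With no restriction on the complexity of $U$, it holds with "hyperarithmetical" in place of "$0'$-recursive".*

**Proof.** We begin with the arithmetical cases. Put $k=n^*-1$, where $n=1$ for r.e. classes. The first lemma is a standard use of Skolem functions.

**Lemma 3** *There are uniformly recursive trees $Z_i$ with the following property. If $Q_i$ has a $0^{(k)}$-recursive descending chain, then $Z_i$ has no infinite branch. Otherwise, $Z_i$ has a $0^{(k+1)}$-recursive infinite branch.*

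**Proof.** Consider the statement that the $e$-th machine with oracle $0^{(k)}$ halts on $0,\dots,x$ and that its values form a strictly decreasing sequence in $Q_i$. This statement is r.e. in $0^{(k)}$. Hence it is equivalent to $r(i,e,x)\in0^{(k+1)}$ for some recursive $r$.

Let a function code sets $X_1,\dots,X_{k+1}$ and functions $s_1,\dots,s_{k+1},d$. Put $X_0=\emptyset$ and impose the following conditions, for all $e$, $y$ and $1\le j\le k+1$.

1. If $y\in X_j$, then the $y$-th machine with oracle $X_{j-1}$ halts on $y$ within $s_j(y)$ steps.
2. If $y\notin X_j$, then this computation does not halt.
3. $r(i,e,d(e))\notin X_{k+1}$.

Every violation can be detected effectively from a finite part of the function. Let $Z_i$ consist of the sequences $\sigma$ in which no violation is detected within $|\sigma|$ steps.

The first two conditions force $X_j=0^{(j)}$. The third can then be met exactly when $Q_i$ has no $0^{(k)}$-recursive descending chain. In that case, $0^{(k+1)}$ computes suitable sets and functions. $\square$

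**Lemma 4** *There is a $0^{(k+1)}$-recursive sequence $i_0,i_1,\dots$ such that, for every $m$:*

1. *$A_m=Q_{i_m}$ is an r.e. pseudo-ordinal with greatest element $\top$ and no $0^{(k)}$-recursive descending chain;*
2. *both $A_{m+1}$ and $Q_{F(i_{m+1})}$ embed recursively into $A_m\setminus\{\top\}$.*

**Proof.** By the recursion theorem, there is a total recursive function $\ell(i,\sigma)$ such that $Q_{\ell(i,\sigma)}=\widehat{L_{i,\sigma}}$, where
$$L_{i,\sigma}=\sum_{j\,:\,\sigma j\in Z_i}\Bigl(Q_{\ell(i,\sigma j)}+Q_{F(\ell(i,\sigma j))}\Bigr)\tag{2}$$
and the summands are arranged by increasing $j$. No well-foundedness is needed for this definition. An index of $\widehat{L_{i,\sigma}}$ can be computed from $i$, $\sigma$ and a program for $\ell$ without running that program.

Apply the recursion theorem again to fix an $i$ with
$$Q_i=Q_{\ell(i,\text{root})}.$$

Suppose that $Q_i$ has a $0^{(k)}$-recursive descending chain. Then $Z_i$ is well-founded. By induction on $Z_i$, every $Q_{\ell(i,\sigma)}$ with $\sigma\in Z_i$ is well-ordered, because $F$, the sum in (2) and the operation $L\mapsto\widehat L$ all preserve well-orderings. In particular $Q_i$ is well-ordered, a contradiction.

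Hence $Q_i$ has no such chain, and $Z_i$ has a $0^{(k+1)}$-recursive infinite branch $p$. Put $i_m=\ell(i,p[m])$. The second assertion follows from (2).

Each $A_m$ embeds recursively into $A_0=Q_i$, so it has no $0^{(k)}$-recursive descending chain. It does have a descending chain: take the images of the greatest elements of $A_{m+1},A_{m+2},\dots$ under the composed embeddings. Finally, $A_m$ is a system of notations because it has the form $\widehat L$. $\square$

Apply Theorem 1 with $T_c=T(Q_c,\top)$ and $I=\{i_m:m\in\mathbb N\}$. The set $I$ is r.e. in $0^{(n^*)}$, so it is $\Sigma_{n^*+1}$. We obtain a $\Sigma_n$ class $U$.

If $D\subseteq\{i_0,\dots,i_m\}$, the embeddings of Lemma 4 show that $T(A_m,\top)$ maps into $T_D$. Therefore
$$U\in EX_{S,a}\iff T(A_m,\top)\preceq(S,a)\text{ for some }m.\tag{3}$$
In particular, $U\in EX_{A_m}$ for all $m$, which proves the first clause. Each tree $T(A_m,\top)$ has an infinite branch, which proves the third.

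For the second clause, let $U\in EX_S$. By (3) and Corollary 1, $EX_{A_m}\subseteq EX_S$ for some $m$. Then $U\in EX_{Q_{i_{m+1}}}$ and
$$EX_{Q_{F(i_{m+1})}}\subseteq EX_{A_m}\subseteq EX_S .$$

It remains to treat the hyperarithmetical case. By Kleene's theorem, existential quantification over hyperarithmetical functions preserves $\Pi^1_1$ predicates (see [Sac90]). Hence "$Q_i$ has no hyperarithmetical descending chain" is a $\Sigma^1_1$ predicate of $i$. By the normal form theorem, there are uniformly recursive trees $Z_i$ which have an infinite branch exactly when this predicate holds. Use these trees in place of those from Lemma 3. The rest of the proof is unchanged, except that no complexity bound is claimed for $p$, $I$ or $U$. $\square$

To show that Theorem 2 cannot be improved, we determine which sets of initial values can suffice for a class. A *final segment* of an order is an upward closed subset.

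**Theorem 3** *Let $L$ be an r.e. order with no recursive descending chain. As $U$ ranges over the $\Sigma_n$ classes, the sets*
$$\{a\in L:U\in EX_{L,a}\}$$
*are exactly the $\Sigma_{n^*+1}$ final segments of $L$. As $U$ ranges over all classes, they are exactly the final segments of $L$.*

**Proof.** These sets are clearly final segments. The next lemma bounds their complexity.

**Lemma 5** *If $U$ is a $\Sigma_n$ class, then $\{(i,a):a\in Q_i\text{ and }U\in EX_{Q_i,a}\}$ is $\Sigma_{n^*+1}$.*

**Proof.** Let $U=\{f_j:j\in J\}$ as in Section 2.1. Call $M$ *sound on $f$* if it makes a conjecture on $f$ and, for all $m$ and $x$, at least one of the following holds:

- $M(f[m])={?}$;
- $M(f[m'])\ne M(f[m])$ for some $m'>m$;
- program $M(f[m])$ halts on $x$ with value $f(x)$.

Thus $M$ is sound on $f$ exactly when it identifies $f$ or makes infinitely many mindchanges on $f$.

The statement that two given programs compute an IIM and a counter map for $(Q_i,a)$ is $\Pi_2$. For such programs, soundness on $f_j$ is $\Pi_2$, so soundness on all of $U$ is $\Pi_{n^*}$. It therefore suffices to show that $U\in EX_{Q_i,a}$ if and only if some IIM obeying $(Q_i,a)$ is sound on $U$.

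One direction is immediate. For the other, suppose that such an IIM fails to identify some $f\in U$. Then its counter values on $f$ give a recursive descending chain starting at $a$. Any machine can use this chain as its counter, including one that identifies $U$ by enumeration. $\square$

Conversely, let $G$ be a final segment of $L$. Apply Theorem 1 to the trees $T(L,b)$, indexed by rationals $b$, with $I=G$. If $G$ is $\Sigma_{n^*+1}$, we obtain a $\Sigma_n$ class $U$.

The relation $T_\emptyset\preceq(L,a)$ never holds, since $L$ has no recursive descending chain. If $D\subseteq G$ is finite with least element $b$, then $T_D$ and $T(L,b)$ map into each other. Hence $U\in EX_{L,a}$ if and only if $T(L,b)\preceq(L,a)$ for some $b\in G$.

It remains to check that $T(L,b)\preceq(L,a)$ holds exactly when $b\le a$. It clearly holds when $b\le a$. Suppose that $h$ witnesses it and $a<b$. Define
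$$x_1=h(\text{root}),\qquad x_{j+1}=h(x_1,\dots,x_j).$$
We have $x_1\le a<b$. By induction, $(x_1,\dots,x_j)\in T(L,b)$ and $x_{j+1}<x_j$. This is a recursive descending chain in $L$, a contradiction. $\square$

**Theorem 4**

1. *Let $L$ be an r.e. order with no recursive descending chain. Every $\Sigma_n$ class in $EX_L$ has a least sufficient initial value in $L$ if and only if $L$ has no $0^{(n^*)}$-recursive descending chain.*
2. *Let $U\in EX_S$, where $S$ is any counter. Suppose that $U$ is a $\Sigma_n$ class and $S$ has no $0^{(n^*)}$-recursive descending chain, or that $S$ is well-ordered. Then $U$ does not have speed-up even for the successor operator.*

*For r.e. classes, the oracle in both statements is $0''$.*

**Proof.** A $\Sigma_{n^*+1}$ set is r.e. in $0^{(n^*)}$. If such a subset of $L$ is nonempty and has no least element, then searching it for smaller and smaller elements gives a $0^{(n^*)}$-recursive descending chain. Conversely, the upward closure of such a chain is a nonempty $\Sigma_{n^*+1}$ final segment with no least element. The first statement now follows from Theorem 3.

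For the second, suppose that $U$ has speed-up for the successor operator. Then there is an r.e. order $L$ with $U\in EX_L$ and $EX_{L+1}\subseteq EX_S$. By Corollary 1, $T(L+1,\max)\preceq(S,a)$ for some $a$. Hence every descending chain in $L$ computes one in $S$. By the first statement, or because $L$ is well-ordered, there is a least $b\in L$ with $U\in EX_{L,b}$.

Apply speed-up to the counter $\{x\in L:x\le b\}$. We obtain an r.e. order $L'$ and $b'\in L'$ such that $U\in EX_{L',b'}$ and $EX_{L'+1}\subseteq EX_{L,b}$. Let $h$ witness $T(L'+1,\max)\preceq(L,b)$, and let $b''$ be its value at the node $(b')$. Then $b''<b$. Restricting $h$ to the subtree at that node gives $T(L',b')\preceq(L,b'')$. Hence $U\in EX_{L,b''}$, contrary to the choice of $b$. $\square$

Theorem 3 concerns one order at a time. If constant factors are ignored, all r.e. orders can be treated together.

A *bound* is a pair $B=(Q_i,a)$ with $a\in Q_i$, coded by $\langle i,a\rangle$. For $k\ge1$, let $kB$ be the bound given by the lexicographic order on $Q_i\times\{0,\dots,k-1\}$ and the initial value $(a,k-1)$. Put $EX^\times_B=\bigcup_k EX_{kB}$.

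**Definition 2** *The* spectrum *of a class $U$ is the set of bounds $B$ with $U\in EX^\times_B$. A set $\mathcal B$ of bounds is* closed *if, for all $r\ge1$ and all $B_1,\dots,B_r\in\mathcal B$,*
$$EX^\times_{B_1}\cap\dots\cap EX^\times_{B_r}\subseteq EX^\times_B\quad\text{implies}\quad B\in\mathcal B .$$

**Theorem 5** *A nonempty set of bounds is the spectrum of some class if and only if it is closed. It is the spectrum of a $\Sigma_n$ class if and only if it is closed and $\Sigma_{n^*+1}$.*

**Proof.** Spectra are closed by definition, and Lemma 5 gives the complexity bound. For the converse, we combine several machines by the amalgamation technique of [CS83]. For $B=(L,a)$, put $T_B=T(L,a)$.

**Lemma 6** *Let $D=\{B_1,\dots,B_r\}$ be a nonempty set of bounds, and let $B$ be a bound with $T_D\preceq B$. Then $\bigcap_j EX^\times_{B_j}\subseteq EX^\times_B$.*

**Proof.** Let $h$ witness $T_D\preceq B$, and let $V$ belong to the intersection. Choose $k$ and machines $M_j$ which identify $V$ and obey $kB_j$. Call the first component of the counter of $M_j$ its *level*.

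A new machine $N$ simulates all the $M_j$ and works in rounds. The first round starts on the empty input. A new round starts as soon as every $M_j$ has a lower level than it had at the start of the current round. The tuples of levels at the starts of the rounds after the first form a node $t\in T_D$. Each new round replaces $t$ by a child.

The *pool* of a round consists of the conjectures held by each $M_j$ during the round while its level is still the one it had at the start. The pool has at most $rk$ members. Let $P$ be the set of programs that have entered the pool and have not yet been seen to contradict the data. The machine $N$ conjectures a canonical program which runs all members of $P$ in parallel and returns the first value found.

Each program enters and leaves $P$ at most once in a round, so $P$ changes at most $2rk$ times in that round. After $z$ such changes, $N$ keeps $(h(t),2rk-z)$ in its counter. Thus $N$ obeys $(2rk+1)B$.

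On $f\in V$, there are finitely many rounds. In the last one, some $M_j$ never lowers its level, so its final, correct conjecture belongs to the pool. Eventually $P$ is constant, contains a program for $f$, and contains no program that contradicts $f$. Hence $N$ identifies $f$. $\square$

Let $\mathcal B$ be nonempty and closed. Apply Theorem 1 to the trees $T_B$ with $I=\mathcal B$. The resulting class $U$ has the required complexity, and its spectrum contains $\mathcal B$.

Suppose that $U\in EX_{kB}$. Then $T_D\preceq kB$ for some finite $D\subseteq\mathcal B$, which we may enlarge to be nonempty. By Lemma 6,
$$\bigcap_{B'\in D}EX^\times_{B'}\subseteq EX^\times_{kB}=EX^\times_B .$$
Since $\mathcal B$ is closed, $B\in\mathcal B$. $\square$

The separating class in Theorem 2 of [AFS99] depends on the pseudo-ordinal and on its notations. Our last result removes this dependence. As in that paper, an element is *large* if there is a descending chain below it.

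**Theorem 6** *There is a class $U\subseteq FS$ such that, for every system of notations $S$ and every $a\in S$, we have $U\in EX_{S,a}$ if and only if $a$ denotes a large element. No $\Sigma_n$ class has this property, for any $n$.*

**Proof.** Let $T_0,T_1,\dots$ list all r.e. trees, and let $I$ consist of the indices of those with an infinite branch. Take $U$ from Theorem 1. For finite $D\subseteq I$, the product $T_D$ has an infinite branch. Hence $U\in EX_{S,a}$ implies that $a$ is large.

Conversely, let $a$ be large. Form the tree $T$ of finite descents from $a$ in which each step passes from a successor to its computed predecessor, or from a limit to a term of its computed sequence. This tree is r.e., and $T\preceq(S,a)$. The predecessor of a large successor is large, and the sequence for a large limit has a large term. Hence $T$ has an infinite branch, and $U\in EX_{S,a}$.

Finally, if $U$ has the stated property, then $U\in EX_{\widehat{Q_i}}$ exactly when $Q_i$ is not well-ordered. If $U$ were a $\Sigma_n$ class, Lemma 5 would make the set of indices of well-ordered r.e. orders arithmetical. This is impossible, because that set is $\Pi^1_1$-complete (see [Sac90]). $\square$
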